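\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{One-Pass Estimation of a Two-Dimensional Chirp Model with the Product Term: Full Efficiency in Logarithmic Memory and the Sharp Signal-to-Noise Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Shukla, Grover, Kundu and Mitra estimate a two-dimensional (2D) chirp on an $M\times N$ array by fitting every row and every column. Their method works on the stored array, and its variance is optimal for only two of the seven parameters. We give a deterministic estimator that reads each pixel once, spends $O(1)$ operations on it, and stores $O(\log MN)$ bits. It is asymptotically normal under linear process noise for every aspect ratio, and in Gaussian white noise it attains the Cram\'er--Rao bound for all seven parameters. For comparable $M$ and $N$, this remains true at signal-to-noise ratio $(MN)^{-\kappa}$ for every $\kappa<1/4$. We prove that the exponent $1/4$ is sharp. For $\kappa>1/4$, a one-pass procedure needs at least $(MN)^{(4\kappa-1)/3-o(1)}$ bits even to be consistent, whatever its running time, although with unlimited memory consistency is possible for all $\kappa<1$.
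\end{abstract}

\noindent{\bf Keywords:} 2D chirp model, asymptotic normality, Cram\'er--Rao bound, memory lower bound, one-pass estimation, stationary linear process.

\section{Introduction}
We study the estimation of a 2D chirp from the real-valued array
\begin{align}
y(m,n)&=\rho\cos\phi(m,n)+X(m,n),\qquad 1\le m\le M,\quad 1\le n\le N,\label{model}\\
\phi(m,n)&=\psi+\alpha m+\beta m^2+\gamma n+\delta n^2+\mu mn.\nonumber
\end{align}
Here $X$ is noise, $\rho>0$ is the amplitude, $\psi$ is the initial phase, $\alpha,\gamma$ are the frequencies, $\beta,\delta$ are the chirp rates, and $\mu$ multiplies the product term. The customary cosine and sine amplitudes are $A=\rho\cos\psi$ and $B=-\rho\sin\psi$. We write $\bm\xi=(\psi,\alpha,\beta,\gamma,\delta,\mu)^\top$ and $T=MN$.

Such signals describe interference fringes, Newton's rings and radar returns; see \cite{SGKM} for references. A scanning sensor delivers the pixels one after another, so it is natural to ask how much of the image has to be kept.

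The least squares estimators (LSEs) for \eqref{model} were analysed by Lahiri and Kundu \cite{LK}. They require a very large grid search. For the model without the product term, cheaper estimators with the same limit law appear in \cite{LKM,GKM}. Phase differencing \cite{FF} is faster still. Its recent form, due to Do, Lee and Lozano \cite{DLL}, takes linear time for complex data and reaches the Cram\'er--Rao lower bound (CRLB) at high signal-to-noise ratio (SNR). Wei et al.\ \cite{Wei} study the breakdown SNR of a particular 1D chirp estimator that works on a stored record.

The closest work is that of Shukla, Grover, Kundu and Mitra \cite{SGKM}. They fit a 1D chirp to each row and each column, using of order $M^3N+N^3M$ grid points. Their Theorem~2 gives asymptotic normality at the LSE rates for fixed amplitude and $M=N\to\infty$. The variances for $\beta$ and $\delta$ are optimal, but that for $\mu$, for instance, is $8.5$ times the CRLB.

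This paper makes two contributions. Theorem~\ref{upper} removes the loss of efficiency with an estimator that makes a single pass and keeps only a fixed number of registers. It allows any aspect ratio and a vanishing amplitude. Theorem~\ref{lower} is a converse for all one-pass procedures, and it rests on no computational hardness assumption. Together they locate the SNR threshold for one-pass estimation in small memory at $T^{-1/4+o(1)}$. The exponent has a simple explanation. A trial chirp has to be tested on about $k=1/\mathrm{SNR}$ pixels of a column, there are about $k^3$ distinguishable trial chirps of that length, and with little memory each trial uses up fresh pixels. The converse shows that no other strategy does substantially better.

We know of no earlier memory lower bound for chirp estimation. Such bounds are known for parity learning \cite{Raz}, correlation detection \cite{DS} and planted structures \cite{GHPS}; see also the survey \cite{BOS}. The difficulty here is that the sampling positions are fixed, so that many different chirps nearly coincide on any short stretch of the data. Our proof expands a product of transition matrices by degree, as is done for branching programs in \cite{CHRT,FK}. It controls the higher degrees in the manner of Lyons' extension theorem \cite{Lyons} and L\^e's stochastic sewing lemma \cite{Le}. The estimator also borrows two classical devices: acquisition by a frequency sweep \cite{Gardner}, and refinement on growing subsamples \cite{BRCK,LKM}.

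Section~\ref{method} describes the estimator, Section~\ref{results} states the assumptions and theorems, and Section~\ref{conclusion} concludes. The proofs are in two appendices.

\section{Estimation Methodology}\label{method}
The columns $n=1,\dots,N$ are read in turn, each from $m=1$ to $M$. A \emph{run} is a set of consecutive pixels in one column. Put
\[
L=M\min\{M,N\},\qquad \lambda=\lceil\log L\rceil,\qquad k=\lfloor L^{1/4}/\lambda\rfloor,\qquad \ell=13\lambda k^2 .
\]
We take $\min\{M,N\}$ large enough for the sets below to fit in the array.

For a rectangle $R=\{m_0+1,\dots,m_0+M'\}\times\{n_0+1,\dots,n_0+N'\}$, let $\av{\cdot}_R$ be the average over $R$. Its local coordinates are $s=(m-m_0)/M'$ and $t=(n-n_0)/N'$. Let $\bm p=(1,s,s^2)^\top$ if $R$ is a run, and $\bm p=(1,s,s^2,t,t^2,st)^\top$ if $N'\ge3$. We use three operations on real quadratic polynomials $P$.

\medskip\noindent\textbf{Score.} The score of $P$ on $R$ is $|\av{ye^{-\ii P}}_R|$. Ties between scores go to the earliest.

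\medskip\noindent\textbf{Update.} Regress $y$ on $\bm f_P=(\cos P,\,-\bm p^\top\sin P)^\top$ over $R$ by ordinary least squares. If the coefficients are $(\widehat\rho,\bm q^\top)$, replace $P$ by $P+\bm q^\top\bm p/\widehat\rho$. If this is undefined, leave $P$ unchanged.

\medskip\noindent\textbf{Lock$(b,U)$}, for a number $b$ and a run $U$ with $|U|\ge4\ell$. Cut the first $\ell$ pixels of $U$ into $13\lambda k$ blocks of length $k$. On block $j$, score
\[
P_j(m)=bm^2+\frac{jm}{\lambda k}.
\]
For the block $R$ with the highest score, set $P=P_j+\arg\av{ye^{-\ii P_j}}_R$. Starting immediately after that block, update $P$ on consecutive runs of lengths $2k,4k,8k,\dots$, as long as they fit in $U$. Return $P$.

\medskip
The estimator consists of four steps, each on new columns.
\begin{enumerate}
\item[Step-1.] Give each grid point $b=i/(4\lambda k^2)\in[0,\pi/2]$, $i\in\Z$, its own run of length $5\ell$, packing these runs into the first columns. Apply Lock with this $b$ to the first $4\ell$ pixels of the run, and score the result on the last $\ell$. Take the polynomial with the highest score, and let $\widehat b$ be the distance from its coefficient of $m^2$ to $\pi\Z$.
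\item[Step-2.] Apply Lock with $\widehat b$ to each of the next three full columns $n_0,n_0+1,n_0+2$. Write the results as $c_j+\omega_jm+b_jm^2$, $j=0,1,2$, and define
\begin{equation}\label{join}
P(m,n_0+j)=c_0+\omega_0m+b_0m^2+j\{c_1-c_0+(\omega_1-\omega_0)m\}+\binom j2(c_2-2c_1+c_0).
\end{equation}
\item[Step-3.] Regard these three columns as a first strip. Update $P$ on consecutive strips of $6,12,24,\dots$ full columns, until the current strip has at least $N/\lambda$ columns.
\item[Step-4.] Update $P$ once on all remaining columns, and keep the resulting $\widehat\rho$. Subtract integer multiples of $\pi(m^2+m)$ and $\pi(n^2+n)$ to bring the coefficients of $m^2$ and $n^2$ into $[0,\pi)$. Then reduce the other coefficients to $[0,2\pi)$. These coefficients form $\widehat{\bm\xi}$.
\end{enumerate}

A score or an update needs only a fixed number of running sums. Lock also works in one pass: the updates are run from the best block seen so far, and are restarted whenever a later block sets a record. Thus the method needs $O(1)$ registers, and $O(1)$ arithmetic operations and elementary function evaluations per pixel. It uses neither $\rho$ nor the noise level. Since $\ell=O(M/\lambda)$ and $\ell^2=O(T/\lambda^2)$, the first three steps consume $O(1+N/\lambda)=o(N)$ columns.

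\section{Theoretical Results}\label{results}
The noise condition is the one used in \cite{SGKM}.

\begin{assump}\label{a1}
$X(m,n)=\sum_{i,j\in\Z}a(i,j)\zeta(m-i,n-j)$, where $\sum|a(i,j)|<\infty$ and the $\zeta(m,n)$ are i.i.d.\ with mean $0$, variance $\sigma^2$ and finite fourth moment.
\end{assump}

\begin{assump}\label{a2}
The vector $\bm\xi$ is fixed, with $\alpha,\gamma,\mu\in(0,2\pi)$, $\beta,\delta\in(0,\pi/2)$ and $\beta/\pi$ irrational. The amplitude may depend on $(M,N)$. It is bounded, and for some $\varepsilon>0$ we have $\rho^2\ge L^{-1/4+\varepsilon}$ for all large $L$.
\end{assump}

Every fixed $\rho>0$ is allowed. The irrationality condition excludes countably many values of $\beta$. Some exclusion is needed in \cite{SGKM} too: for $\alpha=\gamma=\mu=\pi$ and $\beta=\delta=\pi/3$, the estimator of $A$ given there tends to $2A/3$ even when the nonlinear parameters are known.

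Call $h=(i,j)\in\Z^2$ \emph{resonant} if $(2\beta i+\mu j,\ \mu i+2\delta j)\in2\pi\Z^2$, and put
\[
\sigma_*^2=\sum_{h\text{ resonant}}\operatorname{Cov}\big(X(0),X(h)\big)\cos\big(\phi(h)-\psi\big).
\]
For almost all $\bm\xi$ only $h=0$ is resonant, and then $\sigma_*^2=c\sigma^2$ with $c=\sum a(i,j)^2$. For i.i.d.\ noise, $\sigma_*^2$ is always the noise variance.

\begin{theorem}\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, as $\min\{M,N\}\to\infty$,
\[
\rho\sqrt{MN}\Big(\frac{\widehat\rho}{\rho}-1,\ \widehat\psi-\psi,\ M(\widehat\alpha-\alpha),\ M^2(\widehat\beta-\beta),\ N(\widehat\gamma-\gamma),\ N^2(\widehat\delta-\delta),\ MN(\widehat\mu-\mu)\Big)^{\!\top}
\]
converges in distribution to $\mathcal N_7\big(0,\sigma_*^2\diag(2,\bm\Omega)\big)$, where $\widehat\psi-\psi$ is reduced to $[-\pi,\pi)$ and
\[
\bm\Omega=\begin{bmatrix}
52&-108&60&-108&60&72\\
-108&456&-360&72&0&-144\\
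60&-360&360&0&0&0\\
-108&72&0&456&-360&-144\\
60&0&0&-360&360&0\\
72&-144&0&-144&0&288
\end{bmatrix}.
\]
The conclusion also holds when every register is limited to $O(\log MN)$ bits.
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

For i.i.d.\ Gaussian noise this covariance is the CRLB. For fixed $\rho$ and $\sigma_*^2=c\sigma^2$, the delta method gives the following asymptotic variances, in units of $c\sigma^2/\rho^2$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
&$A$&$B$&$\alpha,\gamma$&$\beta,\delta$&$\mu$\\\hline
Theorem 2 of \cite{SGKM}&$2A^2+187B^2$&$2B^2+187A^2$&996&360&2448\\
Theorem \ref{upper}&$2A^2+52B^2$&$2B^2+52A^2$&456&360&288\\\hline
\end{tabular}
\end{center}
In these units the two covariance matrices differ by $135\,\bm w\bm w^\top$, where $\bm w=(B,-A,-2,0,-2,0,4)^\top$.

We turn to the converse. A \emph{one-pass procedure with $S$ bits} reads the pixels once, in any order fixed in advance. Its states $W_0,\dots,W_T$ lie in a set of at most $2^S$ elements, and $W_0$ is constant. The state $W_t$ is any measurable function of $t$, $W_{t-1}$, the exact value of the $t$-th pixel, and fresh random numbers. The output is a possibly randomized function of $W_T$. The procedure may know $\rho$ and $\sigma$. Let $d\bm\xi$ denote the uniform probability measure on $[0,2\pi)^6$.

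\begin{theorem}\label{lower}
Let the $X(m,n)$ be i.i.d.\ $\mathcal N(0,\sigma^2)$. For a one-pass procedure with $S\ge1$ bits, let $Q_{\bm\xi}$ be the law of $W_T$ under \eqref{model}. There is a law $Q$, not depending on $\bm\xi$, such that for every $\varepsilon>0$,
\[
\int\|Q_{\bm\xi}-Q\|_{\mathrm{TV}}\,d\bm\xi\le C_\varepsilon T^{\varepsilon}\,(TS^3)^{1/8}\,\frac\rho\sigma ,
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\begin{corollary}\label{cor}
Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma$ fixed. Take a sequence of arrays with $N\to\infty$ and $M/N$ bounded away from zero, and let $\rho^2/\sigma^2=T^{-\kappa}$ with $0\le\kappa<1$.
\begin{enumerate}
\item[(i)] If $\kappa<1/4$, one pass and $O(\log T)$ bits attain the CRLB for all seven parameters, at every $\bm\xi$ allowed by Assumption \ref{a2}.
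\item[(ii)] If $\kappa>1/4$ and $S\le T^{\vartheta}$ with $\vartheta<(4\kappa-1)/3$, then any sequence of one-pass estimators of $\beta$ with $S$ bits is consistent only on a Lebesgue null set of $\bm\xi$.
\item[(iii)] With unlimited memory, $\beta$ can be estimated consistently for every $\kappa<1$, at the same $\bm\xi$ as in (i).
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is given at the end of Appendix B.
\end{proof}

As $\kappa$ approaches $1$, the exponent in (ii) approaches $1$, the exponent of storing the whole image. The order $\log T$ in (i) is also the least possible. Indeed, summing over the final states gives $\int\Pr_{\bm\xi}(|\widehat\beta-\beta|\le x)\,d\bm\xi\le2^Sx/\pi$, while the error in Theorem~\ref{upper} is polynomially small in $T$.

\section{Conclusion}\label{conclusion}
A 2D chirp with the product term can be estimated with least squares accuracy while it is being scanned, in logarithmic memory. For comparable side lengths this is possible down to SNR $T^{-1/4+\varepsilon}$. At SNR $T^{-1/4-\varepsilon}$, even consistency requires polynomial memory.

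The results are asymptotic. The design constants were chosen for ease of proof, and we report no simulations. We prove convergence in distribution and make no claim of almost sure convergence. The behaviour at $\kappa=1/4$, the exact memory exponent for $1/4<\kappa<1$, and the effect of several passes remain open.

\section*{Appendix A}
\textbf{Proof of Theorem \ref{upper}.} Call a polynomial \emph{null} if it takes values in $2\pi\Z$ at all integer points. The null polynomials of degree at most two are the integer combinations of
\[
2\pi,\quad 2\pi m,\quad 2\pi n,\quad 2\pi mn,\quad \pi(m^2+m),\quad \pi(n^2+n).
\]
Adding one to $P$ leaves scores unchanged and commutes with updates.

Let $\|\cdot\|_R$ be the maximum norm on $R$. On our rectangles the matrices $\av{\bm p\bm p^\top}_R$ are uniformly positive definite, so $\|\bm q^\top\bm p\|_R$ is comparable to $|\bm q|$. In particular, enlarging $R$ by a factor $D\ge1$, along the column if $R$ is a run, multiplies the norm of a quadratic by $O(D^2)$.

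Let $V_R$ be the supremum of $|\av{Xge^{\ii P}}_R|$ over all real quadratics $P$ and all monomials $g$ of degree at most four in the local coordinates.

\begin{lemma}\label{noise}
For each $\eta>0$, $\Pr(V_R>|R|^{-1/2+\eta})\le C|R|^{-1-4\eta}$, with $C$ independent of $R$.
\end{lemma}
\begin{proof}
Write $J=|R|$, and first take $X=\zeta$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ is $\zeta1\{|\zeta|\le\sqrt J\}$ minus its mean.

Move the origin to a corner of $R$. The coefficients of $P$ matter only modulo $2\pi$, and a grid of mesh $J^{-4}$ for them has $O(J^{24})$ points. Rounding to this grid changes $\av{\zeta'ge^{\ii P}}_R$ by $O(J^{-3/2})$. Bernstein's inequality and a union bound give $V_R(\zeta')\le CJ^{-1/2}\log J$ outside an event of probability $O(J^{-5})$. Also $V_R(\zeta')\le2\sqrt J$ always.

Since $\E|\zeta''|=O(J^{-3/2})$, Rosenthal's inequality for nonnegative summands gives
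\[
\E\Big(\sum_R|\zeta''|\Big)^4\le C\big\{(J\E|\zeta''|)^4+J\E|\zeta''|^4\big\}=O(J).
\]
Hence $V_R(\zeta)\le CJ^{-1/2}\log J+Y$ with $\|Y\|_4=O(J^{-3/4})$. By the triangle inequality and $\sum|a(i,j)|<\infty$, a bound of the same form holds for $V_R(X)$. Markov's inequality finishes the proof.
\end{proof}

We use a standard consequence of van der Corput's inequality. For each $x>0$ there is a $C_x$ such that, for any interval $U$ of integers,
\begin{equation}\label{vdc}
|\av{e^{\ii(\omega m+bm^2)}}_U|\ge x\quad\Longrightarrow\quad\dist(hb,\pi\Z)\le C_x/|U|\ \text{ for some integer }1\le h\le C_x .
\end{equation}
In particular, if $P$ has $m^2$ coefficient $2\beta$, then $\av{e^{\ii P}}_U\to0$ as $|U|\to\infty$, uniformly in the other coefficients. Cutting $U$ into pieces shows that a fixed polynomial weight in the local coordinates may be included.

\begin{lemma}\label{inverse}
Let the run $U$ and the quadratic $P$ vary arbitrarily, with $|U|\to\infty$. Put $F_\pm=\av{e^{\ii(\pm\phi-P)}}_U$.
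\begin{enumerate}
\item[(a)] $\min\{|F_+|,|F_-|\}\to0$.
\item[(b)] If $|F_++F_-|\ge1-o(1)$, then for some sign and some null polynomial $Z$,
\[
\|P+\arg(F_++F_-)\mp\phi-Z\|_U\to0 .
\]
In particular, the $m^2$ coefficient of $P$ is within $o(|U|^{-2})$ of $\pm\beta+\pi\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $b$ be the $m^2$ coefficient of $P$. If both $|F_\pm|\ge x$, then by \eqref{vdc} the numbers $h(\beta-b)$ and $h'(\beta+b)$ are within $O(1/|U|)$ of $\pi\Z$, for some bounded $h,h'\ge1$. The same then holds for $2hh'\beta$, which is impossible for large $|U|$.

(b) By (a), one of $F_\pm$ is $o(1)$ and the other has modulus $1-o(1)$. So for one sign, $G=P+\arg(F_++F_-)\mp\phi$ satisfies $\av{|e^{\ii G}-1|}_U\to0$. Index $U$ by $1\le j\le J$ and write $G(j)=g_0+g_1j+g_2j^2$. For $h,h'\le J/4$,
\[
2g_2hh'=G(j+h+h')-G(j+h)-G(j+h')+G(j).
\]
Averaging over $j\le J/2$ shows that $\dist(2g_2hh',2\pi\Z)=o(1)$, uniformly in $h,h'$.

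If $\dist(hg,2\pi\Z)\le x<\pi/2$ for all $1\le h\le H$, then induction on $h$ gives $\dist(g,2\pi\Z)\le x/H$. Using this twice, $\dist(g_2,\pi\Z)=o(J^{-2})$. After subtracting a null polynomial we have $g_2=o(J^{-2})$. First differences now give $\dist(g_1,2\pi\Z)=o(J^{-1})$ in the same way, and then $\dist(g_0,2\pi\Z)=o(1)$.
\end{proof}

Let $\bm\Gamma_P=\av{\bm f_P\bm f_P^\top}_R$. All our rectangles have $M'\ge k\to\infty$, so the remark after \eqref{vdc} gives, uniformly,
\begin{equation}\label{gram}
\bm\Gamma_\phi=\tfrac12\diag\big(1,\av{\bm p\bm p^\top}_R\big)+o(1).
\end{equation}

\begin{lemma}\label{update}
Suppose that $k$ is large, that $P=\phi-\Delta$ on $R$ with $\Delta=\bm d^\top\bm p$, and that $\|\Delta\|_R$ and $V_R/\rho$ are below a small constant. Write the updated polynomial as $\phi+\bm e^\top\bm p$. Then
\[
\begin{pmatrix}\widehat\rho/\rho-1\\ \bm e\end{pmatrix}=\frac1\rho\,\bm\Gamma_\phi^{-1}\av{\bm f_\phi X}_R+O\big(\|\Delta\|_R^2+V_R^2/\rho^2\big).
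\]
\end{lemma}
\begin{proof}
We have $\bm\Gamma_P=\bm\Gamma_\phi+O(\|\Delta\|_R)$, so $\bm\Gamma_P^{-1}$ is bounded. The identity $e^{\ii P}-e^{\ii\phi}=-\ii\Delta\int_0^1e^{\ii(\phi-x\Delta)}dx$ gives $\av{(\bm f_P-\bm f_\phi)X}_R=O(\|\Delta\|_RV_R)$. Finally,
\[
y=\rho\cos P-\rho\Delta\sin P+O(\rho\|\Delta\|_R^2)+X .
\]
Therefore
\[
\frac1\rho\begin{pmatrix}\widehat\rho\\ \bm q\end{pmatrix}=\begin{pmatrix}1\\ \bm d\end{pmatrix}+\frac1\rho\,\bm\Gamma_\phi^{-1}\av{\bm f_\phi X}_R+O\big(\|\Delta\|_R^2+\|\Delta\|_RV_R/\rho\big).
\]
The middle term is $O(V_R/\rho)$. Substituting in $\bm e=\bm q/\widehat\rho-\bm d$ gives the claim.
\end{proof}

\noindent\emph{A good event.} Fix $\eta=\min\{\varepsilon,1/20\}$ and put $u(J)=\rho^{-1}J^{-1/2+\eta}$. By Assumption \ref{a2}, $u(k)^2\le L^{-\varepsilon+\eta/2+o(1)}\to0$. Let $b_*$ be a grid point nearest to $\beta$. Consider the following nonrandom family of rectangles:
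\begin{itemize}
\item for the call of Lock with $b_*$ in Step-1 and the three calls in Step-2, every block, together with every update run that would follow if that block won;
\item all the scoring runs of length $\ell$ in Step-1, of which there are at most $\ell$;
\item the rectangles of Step-3 and Step-4.
\end{itemize}
The sum of $|R|^{-1-4\eta}$ over this family is $O(\lambda k^{-4\eta}+\ell^{-4\eta}+M^{-1})=o(1)$. By Lemma~\ref{noise}, with probability tending to one, $V_R/\rho\le u(|R|)$ for every member. We work on this event.

Consider updates on adjacent members $R_1,R_2,\dots$ of the family, which follow a rectangle $R_0$ and double in size. Let $e_i$ be the error of $P$ in the norm $\|\cdot\|_{R_i}$ after $i$ updates, modulo a fixed null polynomial, and let $u_i=u(|R_i|)$. While $e_i$ is small, Lemma~\ref{update} gives
\[
e_{i+1}\le C_1(e_i^2+u_{i+1})\le e_i/4+C_1u_{i+1}.
\]
Since $u_i\le\sqrt2\,u_{i+1}$, induction shows that if $e_0=o(1)$, then
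\begin{equation}\label{chain}
e_i\le2^{-i}e_0+2C_1u_i\qquad\text{for all }i .
\end{equation}

\noindent\emph{Lock succeeds.} Consider one of the four calls above, and suppose that $|b-\beta|\le1/(4\lambda k^2)$. The derivative of $\phi-P_j$ at the first pixel $m_j$ of block $j$ is
\[
\alpha+\mu n+2(\beta-b)m_j-\frac j{\lambda k}.
\]
From one block to the next it decreases by an amount between $1/(2\lambda k)$ and $3/(2\lambda k)$. Over $13\lambda k$ blocks it decreases by more than $2\pi$, so on some block it is within $1/(\lambda k)$ of $2\pi\Z$. On that block $e^{\ii(\phi-P_j)}$ varies by $O(1/\lambda)$. In general,
\begin{equation}\label{score}
\av{ye^{-\ii P}}_R=\frac\rho2(F_++F_-)+O(V_R).
\end{equation}
By Lemma~\ref{inverse}(a), the block just found has score $\frac\rho2(1+o(1))$.

The winning block scores at least as much, so Lemma~\ref{inverse}(b) applies to it. As $b\to\beta\in(0,\pi/2)$, the polynomial is close to $+\phi+Z$, and $Z$ has degree at most one. The noise changes the argument in \eqref{score} by $o(1)$, so $e_0=o(1)$. The last update run has length $2^ik\ge|U|/6$. Also $k/|U|\le|U|^{-1/2}=O(u(|U|))$, because $\rho$ is bounded. Hence \eqref{chain} shows that the output satisfies
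\begin{equation}\label{lock}
\|P-\phi-Z\|_U=O(u(|U|)).
\end{equation}

\noindent\emph{The four steps.} By \eqref{lock} and \eqref{score}, the polynomial obtained from $b_*$ scores $\frac\rho2(1+o(1))$ in Step-1. So Lemma~\ref{inverse}(b) applies to the winner of Step-1, and $|\widehat b-\beta|=o(\ell^{-2})$. Thus \eqref{lock} holds for the three columns of Step-2.

Formula \eqref{join} is linear in its three inputs. It reproduces $\phi$ from its three restrictions, and it maps null inputs of degree at most one to a null polynomial. Its error on the first strip is therefore $O(u(M))$. By \eqref{chain}, the error after Step-3 is $O(u(T/\lambda))$ on the last strip, and hence $O(\lambda^3u(T))$ on the whole array.

Let $R$ be the rectangle of Step-4. After multiplication by $\rho\sqrt T$, the remainder in Lemma~\ref{update} is
\[
O\big(\lambda^6\rho^{-1}T^{-1/2+2\eta}\big)=O\big(\lambda^6T^{1/8-1/2+1/10}\big)=o(1).
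\]
Since $R$ has $N(1-o(1))$ columns, the change from its local coordinates to $(m/M,n/N)$ tends to the identity. Since the parameters are interior points, the reduction in Step-4 removes the null polynomial, apart from a multiple of $2\pi$ in $\psi$. The vector in the theorem thus has the same limit law as $\bm\Gamma_\phi^{-1}\sqrt{|R|}\,\av{\bm f_\phi X}_R$.

\medskip\noindent\emph{The limit law.} Let $\bm G=\int_{[0,1]^2}\bm p\bm p^\top$. Fix a lag $h$, and expand $\bm f_\phi(x)\bm f_\phi(x+h)^\top$ by the product formulas for sines and cosines.
\begin{itemize}
\item The terms with phase $\phi(x+h)+\phi(x)$ have averages tending to zero, by \eqref{vdc}.
\item The phase $\phi(x+h)-\phi(x)$ is linear in $x$. Its terms have averages tending to zero unless $h$ is resonant, in which case it equals $\phi(h)-\psi$ modulo $2\pi$.
\end{itemize}
For resonant $h$, this constant changes sign modulo $2\pi$ when $h$ is replaced by $-h$, so the sine terms cancel in the sum over lags. The autocovariances are absolutely summable. By dominated convergence, the covariance of $\sqrt{|R|}\av{\bm f_\phi X}_R$ tends to $\frac12\sigma_*^2\diag(1,\bm G)$.

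Every linear combination of the entries of this vector is a linear form in the i.i.d.\ variables $\zeta$, with coefficients that are uniformly $O(T^{-1/2})$. Lindeberg's theorem gives asymptotic normality. With \eqref{gram}, the limit covariance is $\sigma_*^2\diag(2,2\bm G^{-1})$.

The matrix $\bm G^{-1}$ is the sum of the outer products of the coefficient vectors of the orthonormal basis
\[
1,\ \ \sqrt3(2s-1),\ \ \sqrt5(6s^2-6s+1),\ \ \sqrt3(2t-1),\ \ \sqrt5(6t^2-6t+1),\ \ 3(2s-1)(2t-1).
\]
This gives $2\bm G^{-1}=\bm\Omega$. For i.i.d.\ $\mathcal N(0,\sigma^2)$ noise, the Fisher information in the scaling of the theorem is $\bm\Gamma_\phi/\sigma^2$, computed on the whole array. So the limit is the CRLB.

\medskip\noindent\emph{Finite precision.} Keep $C\log T$ binary digits on each side of the point, saturate on overflow, and store the coefficients of polynomials modulo $2\pi$. With probability tending to one, $\max|y|\le T$. For a large constant $C$, every score and every average is then computed to within $T^{-10}$. In the updates analysed above, $\bm\Gamma_P^{-1}$ is bounded and $\widehat\rho\ge\rho/2\ge T^{-1/8}/2$. Rounding therefore adds $O(T^{-2})$ to the error of each such update, and likewise to the initial phase in Lock and to \eqref{join}. This is absorbed in the bounds already used. The other updates need no accuracy, because the argument for Step-1 allows their results to be arbitrary quadratics. \qed

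\section*{Appendix B}
\textbf{Proof of Theorem \ref{lower}.} Write $F\lessapprox F'$ if $F\le C_\varepsilon T^\varepsilon F'$ for every $\varepsilon>0$, with $C_\varepsilon$ depending only on $\varepsilon$. We use two published inequalities.
\begin{itemize}
\item Hypercontractivity \cite{Janson}: a polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$.
\item The inequality of von Bahr and Esseen \cite{vBE}: martingale differences satisfy $\E|\sum Y_i|^q\le2\sum\E|Y_i|^q$ for $1\le q\le2$.
\end{itemize}

Divide the data by $(\sigma^2+\rho^2/2)^{1/2}$. Pixel $x$ then has law $\mathcal N(rv_x,1-r^2)$, where
\[
v_x=\sqrt2\cos\phi(x),\qquad r^2=\frac{\rho^2}{\rho^2+2\sigma^2}\le\frac{\rho^2}{\sigma^2}.
\]
We may assume $r\le1/2$, since otherwise the claim is trivial. Let $Q$ be the law of $W_T$ when the pixels $y_x$ are i.i.d.\ $\mathcal N(0,1)$. From now on $\E$ refers to this reference model, with $\bm\xi$ uniform and independent of the data and the states.

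Let $h_j$ be the orthonormal Hermite polynomials, and let $h_\nu(\bm y)=\prod_xh_{\nu_x}(y_x)$ for a multi-index $\nu$. Identify an interval $I$ of reading times with its set of pixels. By Mehler's formula, the likelihood ratio of these pixels is
\[
\mathcal L_I=\sum_{j\ge0}H_{j,I},\qquad H_{j,I}=r^j\sum_{|\nu|=j,\ \operatorname{supp}\nu\subset I}h_\nu(\bm v)h_\nu(\bm y).
\]
Let $W_I^-$ and $W_I^+$ be the states just before and just after $I$, and define
\[
d_{j,I}=\E[H_{j,I}\mid\bm\xi,W_I^-,W_I^+].
\]
Split $\{1,\dots,T\}$ repeatedly into nearly equal halves. This gives a binary tree of intervals, of depth at most $D=1+\lceil\log_2T\rceil$. The earlier and later children of $I$ are denoted $I'$ and $I''$. We shall show that every node satisfies
\begin{equation}\label{key}
\E|d_{j,I}|^{8/j}\lessapprox r^8S^3|I|,\qquad1\le j\le7 .
\end{equation}
The memory limit is used only for $j\le3$. The degrees $4$ to $7$, and then the whole remainder, follow from the Markov property of the states.

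\medskip
The first lemma rests on the divisor counting behind Bourgain's $L^6$ estimate \cite{Bourgain}, which is essentially part (a). Subtracting the trace, as in part (c), is also the idea behind the renormalised Strichartz estimates of Hadama and Rout \cite{HR}. For a real symmetric matrix $\bm B$ indexed by $I$, put $q_{\bm B}=\bm v^\top\bm B\bm v-\tr\bm B$, and let $|\bm B|$ be its Frobenius norm.

\begin{lemma}\label{count}
For any set $I$ of pixels, with norms taken in $L^q(d\bm\xi)$,
\[
\text{(a) }\Big\|\sum_xc_xv_x\Big\|_6\lessapprox|\bm c|,\qquad
\text{(b) }\Big\|\sum_{|\nu|=3}c_\nu h_\nu(\bm v)\Big\|_2\lessapprox|\bm c|,\qquad
\text{(c) }\|q_{\bm B}\|_4^4\lessapprox|I|\,|\bm B|^4 .
\]
\end{lemma}
\begin{proof}
The functions $z_x=e^{\ii\phi(x)}$ are characters of the torus, and $v_x=(z_x+\bar z_x)/\sqrt2$. If no character occurs more than $K$ times in a sum $\sum c_i\chi_i$, then its squared $L^2$ norm is at most $K\sum|c_i|^2$. So it suffices to count representations.

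Label $x=(m,n)$ by $t=m+M(n-1)\in[1,T]$, and write $z_i$ for $z_{x_i}$. The vector $(1,t,t^2)$ is a linear function of the frequency $(1,m,m^2,n,n^2,mn)$ of $z_x$. Hence a product of $z$'s and $\bar z$'s determines the signed sums $a=\sum\pm t_i$ and $b=\sum\pm t_i^2$.

For $z_1z_2z_3$, the integers $u_i=3t_i-a$ satisfy $2(u_1^2+u_1u_2+u_2^2)=9b-3a^2$. The number of representations of a positive integer by $u_1^2+u_1u_2+u_2^2$ is at most six times its number of divisors, and zero has one representation. For $z_1z_2\bar z_3$ with $x_3\notin\{x_1,x_2\}$, we have $2(t_1-t_3)(t_2-t_3)=a^2-b\ne0$. By the divisor bound, each character has $\lessapprox1$ representations of either type.

Part (a) follows by cubing $\sum c_xz_x$.

For (b), note that $h_2(v_x)=(z_x^2+\bar z_x^2)/\sqrt8$ has no constant term. So for $|\nu|=3$, $h_\nu(\bm v)$ is a combination of at most eight characters with bounded coefficients. Up to conjugation, each is of one of the two types above or is a single $z_x$, and its pixels form the support of $\nu$. Each character thus occurs for $\lessapprox1$ indices $\nu$.

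For (c), write $q_{\bm B}=\operatorname{Re}f_++f_-$, where
\[
f_+=\sum_{x,x'}B_{xx'}z_xz_{x'},\qquad f_-=\sum_{x\ne x'}B_{xx'}z_x\bar z_{x'}.
\]
Fixing $x_4$ shows that each character occurs $\lessapprox|I|$ times in $f_+^2$. The terms of $f_-^2$ are $z_1\bar z_2z_3\bar z_4$ with $x_1\ne x_2$ and $x_3\ne x_4$. Those with $x_2\ne x_3$ are again counted by fixing $x_4$. If $x_2=x_3$ and $x_1\ne x_4$, the character $z_1\bar z_4$ determines $(x_1,x_4)$, which leaves at most $|I|$ choices. The terms with $x_2=x_3$ and $x_1=x_4$ add up to a constant between $0$ and $|\bm B|^2$. Thus $\|f_\pm^2\|_2^2\lessapprox|I||\bm B|^4$.
\end{proof}

\begin{lemma}\label{low}
The bound \eqref{key} holds for $j=1,2,3$.
\end{lemma}
\begin{proof}
The pair $\mathcal W=(W_I^-,W_I^+)$ takes at most $4^S$ values. Let $p$ be the probability of its observed value, and put $\Lambda=2+\log(1/p)$. Then $\Pr(\log(1/p)>S\log4+x)\le e^{-x}$, so $\E\Lambda^3\le CS^3$.

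We have $d_{j,I}=r^j\sum_{|\nu|=j}c_\nu h_\nu(\bm v)$, where $c_\nu=\E[h_\nu(\bm y)\mid\mathcal W]$. Fix a value of $\mathcal W$, and set $f=\sum_{|\nu|=j}c_\nu h_\nu(\bm y)$ with the corresponding coefficients. H\"older's inequality and hypercontractivity give
\[
|\bm c|^2=\E[f\mid\mathcal W]\le p^{-1/\Lambda}\|f\|_\Lambda\le e\Lambda^{j/2}|\bm c| .
\]
So $|\bm c|^2\le e^2\Lambda^j$, which is the usual level-$j$ inequality. Lemma~\ref{count}(a) and (b) now yield
\begin{equation}\label{six}
\E d_{1,I}^6\lessapprox r^6S^3,\qquad\E d_{3,I}^2\lessapprox r^6S^3 .
\end{equation}

Next, for every fixed $q$ we have $\|d_{j,I}\|_q\le\|H_{j,I}\|_q\le C_q(r^2|I|)^{j/2}$. Taking $q$ large in terms of $\varepsilon$, we see that the event $|d_{j,I}|>T^\varepsilon(r^2|I|)^{j/2}$ contributes at most $C_\varepsilon r^8$ to $\E|d_{j,I}|^{8/j}$. Outside this event,
\[
d_{1,I}^8\le T^{2\varepsilon}r^2|I|\,d_{1,I}^6,\qquad|d_{3,I}|^{8/3}\le T^{\varepsilon}r^2|I|\,d_{3,I}^2,
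\]
respectively. With \eqref{six}, this proves the cases $j=1$ and $j=3$.

For $j=2$ we have $d_{2,I}=r^2q_{\bm A}/2$, where $\bm A=\E[\bm y\bm y^\top-\mathrm{Id}\mid\mathcal W]$ has all eigenvalues at least $-1$. Again fix a value of $\mathcal W$. Obtain $\bm B$ from $\bm A$ by replacing each eigenvalue above $1$ with $1$. Then $\bm A-\bm B$ is positive semidefinite, and $\tr(\bm A\bm B)=|\bm B|^2+\tr(\bm A-\bm B)$.

For a standard normal $g$ and $|b|\le1$, we have $\log\E e^{b(g^2-1)/4}\le b^2/8$. Jensen's inequality, applied conditionally to $(\bm y^\top\bm B\bm y-\tr\bm B)/4$, therefore gives $\tr(\bm A\bm B)/4\le\log(1/p)+|\bm B|^2/8$. Hence
\[
|\bm B|^2+2\tr(\bm A-\bm B)\le8\Lambda .
\]
Lemma~\ref{count}(c) gives $\|q_{\bm B}\|_4^4\lessapprox|I|\Lambda^2$. Lemma~\ref{count}(a), applied to each eigenvector of $\bm A-\bm B$, gives $\|q_{\bm A-\bm B}\|_3\lessapprox\Lambda$. Also $|q_{\bm B}|\le3|I|$ everywhere. Outside the event discarded above, we thus have $|q_{\bm A-\bm B}|\le5T^\varepsilon|I|$, and so
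\[
q_{\bm A}^4\le8q_{\bm B}^4+40T^\varepsilon|I|\,|q_{\bm A-\bm B}|^3 .
\]
Integrating over $\bm\xi$ and then over $\mathcal W$ proves the case $j=2$.
\end{proof}

For each $\bm\xi$, define matrices indexed by pairs of states:
\[
\bm K_I(w,w')=\E_w[\mathcal L_I1\{W_I^+=w'\}],\qquad\bm D_{j,I}(w,w')=\E_w[H_{j,I}1\{W_I^+=w'\}].
\]
Here $\E_w$ averages over reference data on $I$, and over the random numbers, when the procedure starts $I$ in state $w$. Thus $\bm K_I$ is the transition matrix under the signal model, $\bm D_{0,I}$ is the reference transition matrix, and $d_{j,I}$ is the entrywise ratio $\bm D_{j,I}/\bm D_{0,I}$ at $(W_I^-,W_I^+)$. Because the procedure reads each pixel only once,
\begin{equation}\label{chen}
\bm K_I=\bm K_{I'}\bm K_{I''},\qquad\bm D_{j,I}=\sum_{i=0}^j\bm D_{i,I'}\bm D_{j-i,I''}.
\end{equation}

\begin{lemma}\label{middle}
The bound \eqref{key} holds for $j=4,\dots,7$.
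\end{lemma}
\begin{proof}
We use induction on $j$. Put $Y_J=\sum_{i=1}^{j-1}d_{i,J'}d_{j-i,J''}$ for an internal node $J$, and $Y_J=d_{j,J}$ for a leaf. Expand the terms $i=0$ and $i=j$ of \eqref{chen} repeatedly. By the Markov property of the states,
\[
d_{j,I}=\E\Big[\sum_{J\subset I}Y_J\ \Big|\ \bm\xi,W_I^-,W_I^+\Big],
\]
where the sum is over nodes of the tree.

H\"older's inequality gives $\|d_{i,J'}d_{j-i,J''}\|_{8/j}\le\|d_{i,J'}\|_{8/i}\|d_{j-i,J''}\|_{8/(j-i)}$. By the induction hypothesis, $\E|Y_J|^{8/j}\lessapprox r^8S^3|J|$. For a leaf the same bound follows from $\|H_{j,J}\|_2\le Cr^j$.

For $i\ge1$, the variable $d_{i,J}$ has mean zero given $\bm\xi$ and all states up to the start of $J$. So the variables $Y_J$ at any one depth, listed in time order, are martingale differences. Since $1<8/j\le2$, the von Bahr--Esseen inequality shows that their sum has $L^{8/j}$ norm $\lessapprox(r^8S^3|I|)^{j/8}$. There are $O(\log T)$ depths, and conditional expectation does not increase the norm.
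\end{proof}

\noindent\emph{The remainder.} Let $\tau$ be the largest of $r^8$ and the ratios $\E|d_{j,I}|^{8/j}/|I|$, over all nodes $I$ and $1\le j\le7$. By \eqref{key}, $\tau\lessapprox r^8S^3$. For $1\le j\le8$ put
\[
\bm E_{j,I}=\bm K_I-\sum_{i<j}\bm D_{i,I},\qquad e_{j,I}=\sum_{w'}|\bm E_{j,I}(W_I^-,w')|,\qquad b_I=\E e_{8,I}.
\]
Also put
\[
g_{j,I}=\sum_{w'}|\bm D_{j,I}(W_I^-,w')|=\E\big[|d_{j,I}|\ \big|\ \bm\xi,W_I^-\big],\qquad
Z_I=\max\big\{g_{1,I},\,g_{2,I}^{1/2},\dots,g_{7,I}^{1/7},\,e_{8,I}^{1/8}\big\}.
\]
We claim that
\begin{equation}\label{Z}
\E Z_I^8\le b_I+7\tau|I|,\qquad e_{j,I}\le8Z_I^j\quad(1\le j\le7).
\end{equation}
The first bound is Jensen's inequality. For the second, when $Z_I\le1$ use $e_{j,I}\le e_{8,I}+\sum_{i=j}^7g_{i,I}$. When $Z_I>1$, use $e_{j,I}\le2+\sum_{i=1}^{j-1}g_{i,I}$, which holds because $\bm K_I$ and $\bm D_{0,I}$ are stochastic matrices.

By \eqref{chen},
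\[
\bm E_{8,I}=\bm E_{8,I'}\bm K_{I''}+\sum_{i=0}^7\bm D_{i,I'}\bm E_{8-i,I''}.
\]
Right multiplication by the stochastic matrix $\bm K_{I''}$ does not increase the $\ell^1$ norm of a row. Using \eqref{Z} and then H\"older's inequality, we obtain
\begin{align*}
b_I&\le b_{I'}+b_{I''}+\sum_{i=1}^7\E\big[|d_{i,I'}|\,e_{8-i,I''}\big]\\
&\le b_{I'}+b_{I''}+8\sum_{i=1}^7(\tau|I'|)^{i/8}\big(b_{I''}+7\tau|I''|\big)^{1-i/8}\\
&\le(1+1/D)(b_{I'}+b_{I''})+CD^7\tau|I| .
\end{align*}
The last line is Young's inequality. For a leaf $I=\{x\}$, Mehler's formula and $|v_x|\le\sqrt2$ give
\[
e_{8,I}\le\Big(\sum_{j\ge8}r^{2j}h_j(v_x)^2\Big)^{1/2}\le(2r)^8\Big(\sum_{j\ge0}4^{-j}h_j(v_x)^2\Big)^{1/2}\le C\tau .
\]
Since $(1+1/D)^D\le e$, iterating the recursion gives $b_I\le CD^8\tau T$ at the root. At the root we also have $e_{1,I}=2\|Q_{\bm\xi}-Q\|_{\mathrm{TV}}$. So by \eqref{Z},
\[
\int\|Q_{\bm\xi}-Q\|_{\mathrm{TV}}\,d\bm\xi\le4(\E Z_I^8)^{1/8}\le CD(\tau T)^{1/8}\lessapprox r\,(TS^3)^{1/8}.
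\]
This proves Theorem~\ref{lower}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.} Here $L$ is comparable to $T$, so (i) is a case of Theorem~\ref{upper}.

In (ii), the bound of Theorem~\ref{lower} is $O(T^{(1+3\vartheta-4\kappa)/8+\varepsilon})$, which tends to zero for small $\varepsilon$. When $W_T$ has law $Q$, the output does not depend on $\bm\xi$. Hence, for every $x>0$,
\[
\int{\textstyle\Pr_{\bm\xi}}(|\widehat\beta-\beta|\le x)\,d\bm\xi\le x/\pi+o(1).
\]
By Fatou's lemma, the set where $\widehat\beta$ is consistent has measure at most $x/\pi$. Now let $x\to0$.

For (iii), let $P$ maximize the score on the whole array $R$. Lemma~\ref{noise} with $\eta<(1-\kappa)/2$ gives $V_R=o(\rho)$ with probability tending to one. Comparing $P$ with $\phi$ shows that $|\av{2\cos\phi\,e^{-\ii P}}_R|\ge1-o(1)$. The same bound then holds on at least one column. By Lemma~\ref{inverse}(b), the distance from the $m^2$ coefficient of $P$ to $\pi\Z$ tends to $\beta$ in probability. \qed

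\end{document}
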